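# Functional Equivalence in Attention by Zero Padding: A Short Proof with Applications to Rotary Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Different weights of an attention layer can define the same function. Tran et al. (2026) determined when this happens under rotary positional encoding (RoPE), by showing that heads with distinct relative-position scores are linearly independent. Their argument uses exponential polynomials, Hall's marriage theorem, and Möbius inversion on the partition lattice. We give a proof of about half a page. Adding $t$ zero tokens to an input increases every softmax denominator by $t$ and changes no numerator. Polynomial interpolation in $t$ then isolates each head, and a lowest-order Taylor term completes the argument. The proof also removes a nonvanishing hypothesis from the original theorem. We deduce the full classification of RoPE symmetries from one matrix factorization at the offsets $1$ and $2$, and the same argument covers causal attention.

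## 1. Introduction

It is usually easy to check that a transformation of the weights preserves the function computed by a network. Proving that a list of such transformations is complete is harder. For multihead attention, the obstacle is that the output reveals only the sum of the heads.

**Attention and Positional Encoding.** An attention head averages token values, with weights given by a softmax of bilinear scores (Vaswani et al., 2017). Under a relative positional encoding such as RoPE (Su et al., 2024), the bilinear form depends on the offset between query and key. A head therefore has a family of score matrices, one for each offset.

**Functional Equivalence.** The question of which parameters realize the same function goes back to Hecht-Nielsen (1990). Tran et al. (2025) answered it for generic multihead attention without positional encoding. Tran et al. (2026) proved that heads are independent under general relative encodings (their Theorem 4.1), and deduced the symmetry group of RoPE attention (their Theorem 4.2). We reprove both results. Konda (2026) has since treated entire LLaMA-style decoders at a fixed context length. That work isolates a rotary head by viewing exponentials of scores as coordinates on a torus, proving that the softmax denominator is prime, and taking a residue along it.

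**Separation of Heads.** Short arguments are known when there is no positional encoding. The closest to ours is that of Kim and Kim (2026), who repeat a token $t$ times and separate the heads as the poles of a rational function of $t$. As we recall it, the proof of Tran et al. (2025) also varies the multiplicity of a token. Kim and Kim (2026) and Sarangi et al. (2026) further show that three tokens suffice in that setting, and Ông and Bökman (2026) separate heads by differentiating at the origin.

We borrow the idea of a rational function of the multiplicity. Under a relative encoding it meets two obstacles. First, copies of a token at different offsets receive different scores, so the dependence on $t$ is in general no longer rational. Second, there may be no single offset at which all heads differ.

**Contribution.** We remove the first obstacle by repeating the *zero* token, whose score is the same at every offset and in every head. That a zero key adds one to the softmax denominator is familiar from architecture design (see Miller, 2023). We remove the second by using the quadratic Taylor term of the denominator, which records all offsets in a window at once. The material is arranged in three parts.

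1. Section 2 defines RoPE attention and its symmetry group.
2. Section 3 states the two theorems, adds a corollary for causal attention, and compares the old and new proofs.
3. Appendix A proves the independence of heads, and Appendix B proves the RoPE classification. Neither relies on a cited result.

## 2. Parameter Space of Attention with RoPE

**Rotary Attention and its Parameters.** Tokens are row vectors in $\mathbb R^d$, and $[n]=\{1,\dots,n\}$. An input $\mathbf x\in\mathbb R^{L\times d}$ has rows $x_1,\dots,x_L$. As in Tran et al. (2026), an attention map is defined on inputs of all lengths $L\ge1$, and two maps are *identical* if they agree on all of them.

Fix an even head dimension $d_h$, and set

$$
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad
R=\operatorname{diag}\big(\cos\varphi_k\,I_2+\sin\varphi_k\,J \;:\; k\in[d_h/2]\big).
$$

We assume only that the angles $\varphi_k$ are pairwise distinct and lie in $(0,\pi)$. This holds for the usual choice $\varphi_k=10000^{-2(k-1)/d_h}$, and also with $d$ in place of $d_h$ in the exponent.

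A parameter with $h$ heads is a tuple $\theta=(W_i^Q,W_i^K,W_i^V,W_i^O)_{i=1}^h$ of matrices in $\mathbb R^{d\times d_h}$. With softmax acting on rows, it defines the map

$$
\mathrm{MHA}_{\mathrm{RoPE}}(\mathbf x;\theta)=\sum_{i=1}^h
\operatorname{softmax}\Big[x_mW_i^QR^{m-n}(W_i^K)^\top x_n^\top\Big]_{m,n\in[L]}\;\mathbf xW_i^V(W_i^O)^\top .
$$

**Symmetry Group.** Let

$$
\mathrm H(d_h)=\big\{\operatorname{diag}(a_kI_2+b_kJ : k\in[d_h/2]) \;:\; (a_k,b_k)\in\mathbb R^2\setminus\{(0,0)\}\big\}.
$$

This abelian group contains $R$ and is closed under transposition. An element $g$ of $G_{\mathrm{RoPE}}(d_h,h)$ consists of a permutation $\sigma$ of $[h]$ and matrices $U_i\in\mathrm H(d_h)$, $V_i\in\mathrm{GL}(d_h)$ for $i\in[h]$. It sends $\theta$ to

$$
g\theta=\big(W^Q_{\sigma(i)}U_i^\top,\;W^K_{\sigma(i)}U_i^{-1},\;W^V_{\sigma(i)}V_i^\top,\;W^O_{\sigma(i)}V_i^{-1}\big)_{i=1}^h .
$$

Since $U_i^\top$ commutes with $R$, the matrices $U_i$ and $V_i$ cancel in the products $W^QR^r(W^K)^\top$, for $r\in\mathbb Z$, and $W^V(W^O)^\top$. Hence $\theta$ and $g\theta$ define identical maps. Our goal is the converse.

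## 3. Parameter Symmetry through Zero Padding

### 3.1 Attention with General Relative Scores

Let $A_i^r,B_i\in\mathbb R^{d\times d}$ for $i\in[h]$ and $r\in\mathbb Z$, with every $A_i^0$ symmetric. Define

$$
\mathrm{MHA}(\mathbf x)=\sum_{i=1}^h\operatorname{softmax}\big[x_mA_i^{m-n}x_n^\top\big]_{m,n\in[L]}\;\mathbf xB_i. \tag{1}
$$

Superscripts on $A_i$ are indices. This is exactly the general formulation of Tran et al. (2026). Their stationarity condition says that the score matrix depends only on $m-n$, and their self-similarity condition says that $A_i^0$ is symmetric. We call $\{A_i^r\}_{r\in\mathbb Z}$ the *score family* of head $i$. Two families are *distinct* if they differ at some offset $r$.

**Theorem 3.1.** *Suppose that the $h$ score families in (1) are pairwise distinct. If $\mathrm{MHA}$ is identically zero, then $B_1=\dots=B_h=0$.*

The proof is given in Appendix A. Write one output row of head $i$ as $Y_i/Z_i$, where $Z_i$ is the softmax denominator. Padding with $t$ zero tokens gives $\sum_iY_i/(Z_i+t)=0$, from which $Y_i\prod_{j\ne i}(Z_j-Z_i)=0$. The lowest-order term of this identity at the origin forces $B_i=0$.

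**Remark 3.2.** Theorem 4.1 of Tran et al. (2026) is Theorem 3.1 with the added hypothesis that every $A_i^r$ is nonzero. The remaining hypothesis cannot be dropped, because two heads with the same family and opposite value matrices cancel. Taking $A_i^r=A_i$ for $r\neq0$ and $A_i^0=(A_i+A_i^\top)/2$ also recovers Theorem 3.1 of Tran et al. (2025). This includes zero and skew-symmetric $A_i$, which the added hypothesis excludes.

### 3.2 The Rotary Case

The map $\mathrm{MHA}_{\mathrm{RoPE}}(\cdot\,;\theta)$ has the form (1) with

$$
A_i^0=\operatorname{sym}\big(W_i^Q(W_i^K)^\top\big),\qquad
A_i^r=W_i^QR^r(W_i^K)^\top\ \ (r\ne0),\qquad
B_i=W_i^V(W_i^O)^\top, \tag{2}
$$

where $\operatorname{sym}(A)=(A+A^\top)/2$. Symmetrizing at offset $0$ changes no score, since $xAx^\top=x\operatorname{sym}(A)x^\top$. For a second parameter $\bar\theta$, we define $\bar A_i^r$ and $\bar B_i$ in the same way.

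**Theorem 3.3.** *Let $\theta$ and $\bar\theta$ have $h$ and $\bar h$ heads. Assume that*

**1.** *the score families of $\theta$ are pairwise distinct, and so are those of $\bar\theta$; and*

**2.** *every weight matrix in $\theta$ and $\bar\theta$ has rank $d_h$.*

*If $\theta$ and $\bar\theta$ define identical $\mathrm{MHA}_{\mathrm{RoPE}}$ maps, then $h=\bar h$ and $\bar\theta=g\theta$ for some $g\in G_{\mathrm{RoPE}}(d_h,h)$.*

This is Theorem 4.2 of Tran et al. (2026), again without the nonvanishing hypothesis. In the proof, given in Appendix B.1, Theorem 3.1 pairs the heads of the two maps. A factorization lemma (Lemma B.1) then relates the weights within each pair. The argument inspects only a small part of the two maps, which yields the following refinement.

**Corollary 3.4.** *Under assumptions 1 and 2, the conclusion of Theorem 3.3 holds as soon as the last output rows of the two maps agree on all inputs of lengths $3,\dots,h+\bar h+2$. In particular, Theorem 3.3 also holds for causally masked attention.*

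### 3.3 Comparison with Earlier Proofs

The table shows what replaces each stage of the original argument.

| Task | Tran et al. (2026), Appendices D–F | This paper |
|---|---|---|
| Split the sum of heads | Expansion into $L^h$ terms, and independence of exponentials over the field of rational functions | A polynomial of degree less than $h$ with $h$ roots is zero |
| Treat heads that agree at some offsets | Partitions of the heads, Hall's theorem, Möbius inversion, and induction on $h$ | A product of nonzero quadratic polynomials is nonzero |
| Recover queries and keys | Separation of frequencies using all nonzero offsets, then a factorization in each rotary plane | One factorization, using offsets $1$ and $2$ |

The residue method of Konda (2026) needs the exponentials to be independent coordinates and the denominators to be prime. Neither question arises here, because the denominators $Z_i+t$ are linear in the single variable $t$.

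## 4. Conclusion

**Conclusion.** Zero padding reduces the independence of attention heads under relative encodings to two elementary facts about polynomials. It gives both main theorems of Tran et al. (2026) with one hypothesis fewer, and it extends the RoPE classification to causal masks at no extra cost.

**Limitation and Future Work.** Like the original proof, ours is free to choose the input length. It does not replace fixed-length results such as those of Kim and Kim (2026) or Konda (2026). It also uses that the zero token has zero key and zero value, which can fail when the projections have biases. An equally short argument for those settings would be of interest.

## References

Hecht-Nielsen, R. On the algebraic structure of feedforward network weight spaces. In *Advanced Neural Computers*, pp. 129–135. Elsevier, 1990.

Kim, S. and Kim, I. Provably learning multi-head attention with queries. arXiv:2608.03294, 2026.

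Konda, P. V. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026.

Miller, E. Attention is off by one. Blog post, 2023.

Ông, T. and Bökman, G. Inherent trade-offs when enforcing correct data symmetries in multi-head self-attention. arXiv:2608.30417, 2026.

Piziak, R. and Odell, P. L. Full rank factorization of matrices. *Mathematics Magazine*, 72(3):193–201, 1999.

Sarangi, S., Sverdlov, Y., Dayan, A., Maron, H., and Dym, N. Finite probes suffice: Identifiability and universality for weight-space learning. arXiv:2609.33901, 2026.

Su, J., Ahmed, M., Lu, Y., Pan, S., Bo, W., and Liu, Y. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing*, 568:127063, 2024.

Tran, V.-H., Vo, T. N., Nguyen The, A., Tran Huu, T., Nguyen-Nhat, M.-K., Tran, T., Pham, D.-T., and Nguyen, T. M. Equivariant neural functional networks for transformers. In *ICLR*, 2025. arXiv:2410.04209.

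Tran, V.-H., Bui, V. K., Trinh, V.-H., Lai Ngoc, T., and Nguyen, T. M. Functional equivalence in attention: A comprehensive study with applications to linear mode connectivity. In *ICML*, 2026. arXiv:2606.17830.

Vaswani, A., Shazeer, N., Parmar, N., Uszkoreit, J., Jones, L., Gomez, A. N., Kaiser, Ł., and Polosukhin, I. Attention is all you need. In *NeurIPS*, 2017.

## A. Independence of Heads with General Relative Scores

*Proof of Theorem 3.1.* Choose $\ell\ge1$ and $m\in[\ell]$ so that the $h$ tuples $(A_i^{m-n})_{n\in[\ell]}$ are pairwise distinct. There are finitely many pairs of heads, so $\ell=2k+1$ and $m=k+1$ work for large $k$. For $\mathbf x\in\mathbb R^{\ell\times d}$, put

$$
Z_i(\mathbf x)=\sum_{n=1}^{\ell}e^{x_mA_i^{m-n}x_n^\top},\qquad
Y_i(\mathbf x)=\sum_{n=1}^{\ell}e^{x_mA_i^{m-n}x_n^\top}\,x_nB_i,\qquad
q_i(\mathbf x)=\sum_{n=1}^{\ell}x_mA_i^{m-n}x_n^\top .
$$

The polynomials $q_1,\dots,q_h$ are pairwise distinct. Indeed, for $n\ne m$, the $(a,b)$ entry of $A_i^{m-n}$ is the coefficient of $x_{m,a}x_{n,b}$ in $q_i$. The remaining part $x_mA_i^0x_m^\top$ determines the symmetric matrix $A_i^0$.

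**Step 1 (Padding).** Fix $\mathbf x$, insert $t\ge0$ zero tokens in front of it, and read output row $m+t$. The offsets between the original tokens are unchanged. Each new token has score $0$ and value $0$ in every head. Hence

$$
\sum_{i=1}^h\frac{Y_i(\mathbf x)}{Z_i(\mathbf x)+t}=0. \tag{3}
$$

It follows that $\sum_{i}Y_i(\mathbf x)\prod_{j\ne i}(Z_j(\mathbf x)+t)$ vanishes at $t=0,\dots,h-1$. Each of its coordinates is a polynomial in $t$ of degree less than $h$, so it vanishes for every real $t$. Setting $t=-Z_i(\mathbf x)$ gives

$$
Y_i(\mathbf x)\prod_{j\ne i}\big(Z_j(\mathbf x)-Z_i(\mathbf x)\big)=0
\qquad\text{for all } i\in[h] \text{ and } \mathbf x\in\mathbb R^{\ell\times d}. \tag{4}
$$

**Step 2 (Scaling).** As $\varepsilon\to0$,

$$
Y_i(\varepsilon\mathbf x)=\varepsilon\,(x_1+\dots+x_\ell)B_i+O(\varepsilon^3),\qquad
Z_i(\varepsilon\mathbf x)=\ell+\varepsilon^2q_i(\mathbf x)+O(\varepsilon^4).
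$$

Apply (4) at $\varepsilon\mathbf x$, divide by $\varepsilon^{2h-1}$, and let $\varepsilon\to0$. This gives

$$
(x_1+\dots+x_\ell)B_i\,\prod_{j\ne i}\big(q_j(\mathbf x)-q_i(\mathbf x)\big)=0
\qquad\text{for all }\mathbf x .
$$

In each coordinate this is an identity of real polynomials. Every factor $q_j-q_i$ is nonzero, and a polynomial ring over $\mathbb R$ has no zero divisors. Thus $(x_1+\dots+x_\ell)B_i$ vanishes identically, so $B_i=0$. $\qquad\blacksquare$

## B. Functional Equivalence under Rotary Encoding

### B.1 The Classification

*Proof of Theorem 3.3.*

**Step 1 (Pairing the heads).** Subtract the two maps and merge the heads that share a score family. The result is an identically zero map of the form (1), with at most $h+\bar h$ heads and pairwise distinct families.

By assumption 1, each family occurs at most once in $\theta$ and at most once in $\bar\theta$. Its value matrix in the difference is therefore $B_j-\bar B_i$ if it occurs in both, and $B_j$ or $-\bar B_i$ if it occurs in only one. By Theorem 3.1, all these value matrices vanish. By assumption 2, every $B_j$ and $\bar B_i$ has rank $d_h>0$, so no family occurs on one side only. Consequently $h=\bar h$, and there is a permutation $\sigma$ of $[h]$ with

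$$
\bar A_i^r=A_{\sigma(i)}^r\quad(r\in\mathbb Z),\qquad \bar B_i=B_{\sigma(i)}.
$$

**Step 2 (Recovering the weights).** By (2), we may apply Lemma B.1(a) below to $\bar B_i=B_{\sigma(i)}$, and Lemma B.1(b) to $\bar A_i^r=A^r_{\sigma(i)}$ for $r=1,2$. We obtain $V_i\in\mathrm{GL}(d_h)$ and $U_i\in\mathrm H(d_h)$ such that

$$
\big(\bar W_i^Q,\bar W_i^K,\bar W_i^V,\bar W_i^O\big)
=\big(W^Q_{\sigma(i)}U_i^\top,\;W^K_{\sigma(i)}U_i^{-1},\;W^V_{\sigma(i)}V_i^\top,\;W^O_{\sigma(i)}V_i^{-1}\big).
$$

This says that $\bar\theta=g\theta$. $\qquad\blacksquare$

*Proof of Corollary 3.4.* Suppose that two heads, taken from either map, have equal score matrices at offsets $1$ and $2$. By Lemma B.1(b), their query and key weights are related by an element of $\mathrm H(d_h)$, so their entire score families agree. The distinct families of the merged difference in Step 1 thus already differ at offset $1$ or $2$, and we may take $\ell=m=3$ in Appendix A.

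That proof uses the vanishing of the map only through (3), here for $0\le t\le h+\bar h-1$ at most. With $\ell=m=3$, equation (3) concerns the last row of an input of length $t+3$, so it holds by hypothesis. All value matrices of the difference therefore vanish, and the rest of the proof of Theorem 3.3 applies unchanged. Finally, a causal mask does not alter the last output row. $\qquad\blacksquare$

### B.2 A Factorization Lemma

Part (a) below is the classical uniqueness of full rank factorizations (Piziak and Odell, 1999), and the commutant of $R$ computed in part (b) is also standard. Konda (2026, assumption (A3)) likewise distinguishes rotary heads by two consecutive offsets.

**Lemma B.1.** *Let $Q,K,\bar Q,\bar K\in\mathbb R^{d\times d_h}$ have rank $d_h$.*

*(a) If $\bar Q\bar K^\top=QK^\top$, then $\bar Q=QU^\top$ and $\bar K=KU^{-1}$ for some $U\in\mathrm{GL}(d_h)$.*

*(b) If $\bar QR^r\bar K^\top=QR^rK^\top$ for $r=1,2$, then $\bar Q=QU^\top$ and $\bar K=KU^{-1}$ for some $U\in\mathrm H(d_h)$.*

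*Proof.* (a) Both $K^\top$ and $\bar K^\top$ are surjective, so $Q$ and $\bar Q$ have the same column space as the common product. Thus $\bar Q=QM$ with $M$ invertible. Cancelling the injective factor $Q$ gives $\bar K^\top=M^{-1}K^\top$. Take $U=M^\top$.

(b) Apply (a) to $\bar Q(R\bar K^\top)=Q(RK^\top)$. This gives an invertible $M$ with

$$
\bar Q=QM,\qquad R\bar K^\top=M^{-1}RK^\top .
$$

The equation for $r=2$ now reads

$$
Q\,(MRM^{-1})\,(RK^\top)=Q\,R\,(RK^\top).
$$

Since $Q$ is injective and $RK^\top$ is surjective, $MR=RM$. In particular, $\bar K^\top=R^{-1}M^{-1}RK^\top=M^{-1}K^\top$.

It remains to show that $M\in\mathrm H(d_h)$. The matrix $M$ commutes with $R+R^{-1}=\operatorname{diag}(2\cos\varphi_k\,I_2)$. The numbers $\cos\varphi_k$ are pairwise distinct, so $M$ is block diagonal with $2\times2$ blocks. Its $k$-th block commutes with $\cos\varphi_k\,I_2+\sin\varphi_k\,J$, and hence with $J$, because $\sin\varphi_k\ne0$. Comparing entries shows that this block equals $a_kI_2+b_kJ$ for some real $a_k,b_k$, and $(a_k,b_k)\neq(0,0)$ because $M$ is invertible. Therefore $M\in\mathrm H(d_h)$, and $U=M^\top$ has the required properties. $\qquad\blacksquare$
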